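# The Optimal Phase Transition of Hard Thresholding Pursuit with Convex Combinations of Past Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified hard thresholding pursuit (MHTP) takes its gradient step at a convex combination of two iterates. We determine how far this idea can raise the phase transition when the combination may use all earlier points and change at every step. The setting is noiseless recovery from Gaussian measurements, with independent, identically distributed nonzero entries, and with the sparsity $s$ and the number of measurements $m>s$ proportional to the length $n$. The answer is the threshold of Bayes-optimal approximate message passing. Above this sampling rate there is a finite schedule of convex coefficients and step sizes, started from data-independent random sparse points, after which $O(\log n)$ steps of hard thresholding pursuit (HTP) recover the signal exactly with high probability. Below it, no schedule of fixed length makes the error small, even with negative coefficients. The resulting recovery region strictly contains that of $\ell_1$ minimization. The schedule depends on the signal law and comes from an existence argument. We also derive an exact state evolution for every schedule, including HTP and the two-point MHTP.

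## 1. Introduction

Compressed sensing seeks an $s$-sparse vector $x\in\mathbb R^n$ from $m<n$ measurements $y=Ax$, for example by solving

$$\min_z\{\|y-Az\|_2:\ \|z\|_0\le s\}.\tag{1}$$

Algorithms for (1) are commonly compared through their phase transition curves (PTCs) for Gaussian matrices. These curves separate success from failure in the plane of $\kappa=m/n$ and $\varpi=s/m$.

The curve is known exactly for $\ell_1$ minimization [5] and for approximate message passing (AMP) [6–8]. AMP performs best with the posterior mean as its denoiser [9]. This Bayes-optimal version is optimal among first-order methods with a fixed number of iterations [14, 15].

Less is known about methods that alternate support selection with least squares, such as HTP [2], compressive sampling matching pursuit [3] and subspace pursuit [4]. The curves proved for greedy and hard thresholding methods by restricted isometry or fixed-point arguments [10, 11] lie far below the observed ones [12, 13].

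Geng, Zhou, Sun and Tang [1] introduced MHTP, which evaluates the gradient at a convex combination of the last two iterates. It had the highest PTC among the six algorithms they tested, although their restricted isometry bounds favor plain HTP. They asked what could be gained from Nesterov-type acceleration and from changing the convex coefficients during the iteration. We answer both questions at the level of the PTC when the memory is unrestricted.

Our contributions, all under Assumption 1 below, are the following.

1. **The optimal curve.** If $\kappa$ exceeds the Bayes-optimal AMP threshold $\kappa^*$, some finite convex schedule reaches arbitrarily small error, and HTP then recovers $x$ exactly (Theorem 3). Every step keeps the $s$ largest entries and solves an ordinary least-squares problem. If $\kappa<\kappa^*$, every schedule of fixed length fails (Theorem 2). Thus, with long memory and random initial points, extrapolation has no advantage over convex combination. The curve lies strictly above the $\ell_1$ curve (Corollary 2).

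2. **Exact state evolution.** For every schedule, the error of each iterate has a deterministic limit given by a finite-dimensional recursion (Theorem 1). No sample splitting or nondegeneracy assumption is needed.

3. **Finite termination.** Near the signal, the two-point MHTP terminates in $O(\log n)$ iterations for every positive step size and every $\varpi<1$. This turns the recursion into a recovery criterion for the algorithms of [1, 2] (Corollary 1).

Theorem 3 is the main result. The difficulty is that convex combinations cannot cancel one iterate against another, and the only nonlinear operation is the choice of a support. We show that the zero patterns of the iterates can carry out Boolean operations, and that these are enough to extract all the information available to AMP.

Several ingredients have predecessors. Lemma 1 is a Hilbert space form of the Gaussian conditioning method [7, 17], close to the formalism of [18]. Lemma 5 restates the argument of [14, 15] in that form, and Theorem 2 extends their bound to pursuit steps. State evolution for methods with implicit optimization steps is developed in [16], which is the closest work to Theorem 1. Lemma 6 is a version of the known link between ridge regression and least squares averaged over random supports [19, 20].

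We write $\mathcal L_s(v)$ for the indices of the $s$ largest entries of $|v|$, $\bar S$ for the complement of $S$, and $1_S$ for its indicator. The Euclidean norm is $\|\cdot\|_2$, while $\|\cdot\|$ is the $L^2$ or operator norm. "With high probability" (w.h.p.) refers to $n\to\infty$. Positive constants $c,C$ may change between lines. Section 2 describes the algorithms, Section 3 contains the analysis, Section 4 discusses the curves, and Section 5 concludes.

## 2. Algorithm: MHTP with Memory

The algorithm of [1] is recalled first. The case $\lambda=1$ is HTP.

> **Algorithm 1 (MHTP).** Input: $A,y,s$, a step size $\mu>0$ and $\lambda\in(0,1]$.
>
> S1. Choose two $s$-sparse initial points, usually zero.
>
> S2. Repeat
> $$u^p=\lambda x^p+(1-\lambda)x^{p-1},\qquad S^{p+1}=\mathcal L_s\big(u^p+\mu A^T(y-Au^p)\big),$$
> $$x^{p+1}=\arg\min\{\|y-Az\|_2:\operatorname{supp}z\subseteq S^{p+1}\}.$$
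>
> Output: the last iterate.

We let the memory grow and the parameters vary. Let $\xi^1,\xi^2,\ldots\in\mathbb R^n$ have independent uniform entries in $[0,1]$, independent of $(A,x)$.

**Definition 1.** An *initial point* is a vector $F(\xi^1,\ldots,\xi^k)$, where $F$ is a bounded Borel function, applied coordinatewise, that is nonzero on a set of measure less than $\varepsilon:=\lim s/n$. Such a vector is $s$-sparse w.h.p., and zero is allowed.

A *schedule* of length $P$ consists of finitely many initial points $x^{-d},\ldots,x^0$, step sizes $\mu_p>0$, and real coefficients $\lambda_{pj}$ with $\sum_j\lambda_{pj}=1$, for $0\le p<P$ and $-d\le j\le p$. The functions $F$ and the parameters do not depend on $n$. The schedule is *convex* if all $\lambda_{pj}\ge0$.

> **Algorithm 2 (MHTP with memory).** Input: $A,y,s$ and a schedule.
>
> S1. Draw the initial points.
>
> S2. For $p=0,\ldots,P-1$, compute
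> $$u^p=\sum_{j=-d}^p\lambda_{pj}x^j,\qquad S^{p+1}=\mathcal L_s\big(u^p+\mu_pA^T(y-Au^p)\big),$$
> $$x^{p+1}=\arg\min\{\|y-Az\|_2:\operatorname{supp}z\subseteq S^{p+1}\}.$$
>
> Output: $x^P$.

We call the argument of $\mathcal L_s$ the *score*. Nesterov-type extrapolation corresponds to $\lambda_{p,p-1}<0$.

## 3. Theoretical Analysis

**Assumption 1.** As $n\to\infty$, $m/n\to\kappa\in(0,1)$ and $s/m\to\varpi\in(0,1)$, so that $\varepsilon=\kappa\varpi$. The entries of $A$ are independent $N(0,1/m)$, and $y=Ax$. The signal $x$ is independent of $A$ and has a uniformly random support of size $s$. Its nonzero entries are independent with law $\nu$, where $\nu$ has a finite second moment and $\nu([-t,t])=O(t^b)$ as $t\to0$ for some $b>0$.

For $\nu=N(0,1)$ this is the noiseless synthetic model of [1], with $A$ divided by $\sqrt m$.

Let $X\sim(1-\varepsilon)\delta_0+\varepsilon\nu$, and let $Z$ be an independent standard normal variable. The Bayes-optimal AMP threshold is

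$$\kappa^*=\kappa^*(\varepsilon,\nu):=\sup_{t>0}\frac{\operatorname{mmse}(t)}t,\qquad \operatorname{mmse}(t):=\mathbb E\big(X-\mathbb E[X\mid X+\sqrt tZ]\big)^2.\tag{2}$$

### 3.1. The Limit Model

In the limit, a vector is replaced by a random variable that describes a typical coordinate. Let $\Xi_1,\Xi_2,\ldots$ be independent uniform variables, independent of $X$. A set or function is *auxiliary* if it depends only on finitely many $\Xi_j$.

We construct a space $\mathcal H=L^2(\mathcal F)$ and a linear map $K:\mathcal H\to\mathcal H$ such that $(Kf)_{f\in\mathcal H}$ is a centered Gaussian family, independent of $(X,\Xi)$, with

$$\langle Kf,Kf'\rangle=\langle f,f'\rangle/\kappa .$$

Start with $\mathcal F^0=\sigma(X,\Xi)$. Extend $K$ to $L^2(\mathcal F^t)$, using new independent Gaussian variables on the orthogonal complement of its previous domain. Let $\mathcal F^{t+1}$ be generated by $\mathcal F^0$ and $KL^2(\mathcal F^t)$, and let $\mathcal F$ be generated by all the $\mathcal F^t$. The counterpart of $A^TA$ is

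$$M:=(I+K)(I+K^*).\tag{3}$$

For a closed subspace $U$, put $\mathcal F_U=\sigma(X,\Xi,KU)$. The family $K(U^\perp)$ is independent of $\mathcal F_U$. Hence

$$f\in L^2(\mathcal F_U)\ \Longrightarrow\ K^*f\in U.\tag{4}$$

In particular, $K^*X=0$ and $MX=X+KX$. If $S\in\mathcal F_U$, $\mathbb P(S)=\varepsilon$ and $f\perp U$, the same independence gives

$$\|1_SKf\|^2=\varpi\|f\|^2,\qquad K^*(1_SKf)=\varpi f,\qquad 1_SKf\perp L^2(\mathcal F_U).\tag{5}$$

Call $U$ *adapted* if $X\in U\subseteq L^2(\mathcal F_U)$. An example is $\mathcal H_k$, the smallest $L^2$ space of a $\sigma$-algebra that contains $X,\Xi_1,\ldots,\Xi_k$ and is invariant under $K$. It is invariant under $M$ and independent of $\Xi_{k+1},\Xi_{k+2},\ldots$.

A *program* is a finite list in $\mathcal H$ in which each entry is one of the following:

- a square-integrable function of $X$ and finitely many $\Xi_j$;
- a Lipschitz function of earlier entries;
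- $M$ applied to an earlier entry.

Running the same instructions coordinatewise on $x,\xi^j$, with $A^TA$ in place of $M$, assigns a vector $f^{(n)}$ to each entry $f$.

We use the following standard bound [21, Theorem 9.26]. For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie in

$$\big[\sqrt N-\sqrt k-t,\ \sqrt N+\sqrt k+t\big]\quad\text{with probability at least }1-2e^{-t^2/2}.\tag{6}$$

In particular, $\|A\|\le C$ w.h.p.

**Lemma 1.** *The joint empirical law of the vectors of a program converges in probability, in the Wasserstein-2 distance, to the joint law of its entries. Program entries are dense in $\mathcal H$.*

*Proof.* Apply Gram–Schmidt to the entries that are multiplied by $M$, skipping dependent ones, to obtain $e_1,e_2,\ldots$. By (4) and induction, $e_j$ is a function of $X,\Xi,Ke_1,\ldots,Ke_{j-1}$, and $K^*e_j=\sum_{i<j}b_{ji}e_i$ with $b_{ji}=\langle e_j,Ke_i\rangle$.

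We construct independent vectors $z_j\sim N(0,I_m/\kappa)$ and $k_j\sim N(0,I_n/\kappa)$, independent of $(x,\xi)$, such that

$$Aq_j\approx z_j+\sum_{i<j}b_{ji}z_i,\qquad A^Tz_j\approx q_j+k_j.\tag{7}$$

Here $q_j$ is $e_j$ evaluated coordinatewise on $(x,\xi,k_1,\ldots,k_{j-1})$, and $\approx$ allows an error $o(\sqrt n)$ in probability.

Suppose this is done for $i<j$. Let $\Pi$ and $\Pi'$ project onto the spans of the earlier $q_i$ and $z_i$. Given the earlier vectors and products,

$$A=A\Pi+\Pi'A(I-\Pi)+(I-\Pi')\tilde A(I-\Pi),$$

where $\tilde A$ is an independent copy of $A$. By the law of large numbers, $\Pi q_j\approx0$ and $\|q_j\|_2^2/n\to1$. Also $\langle z_i,z_{i'}\rangle/n\to\delta_{ii'}$ and $\langle A^Tz_i,q_j\rangle/n\to b_{ji}$. The first relation in (7) follows, with $z_j$ a normalization of $\tilde A(I-\Pi)q_j$.

Now condition on $z_j$ as well. Since $\langle z_j,Aq_i\rangle/n\to\delta_{ij}$ for $i\le j$, the same decomposition for $A^T$ gives the second relation.

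By (7), $A^TAq_j$ is asymptotically the coordinatewise evaluation of $Me_j$. Errors $o(\sqrt n)$ are preserved by $A^TA$ and by Lipschitz maps. Thus every $f^{(n)}$ is asymptotically the coordinatewise evaluation of $f$, and the law of large numbers proves the first claim.

The closure of the program entries contains the constants and is stable under Lipschitz maps, so it is the $L^2$ space of a $\sigma$-algebra. It is also invariant under $M$. The identity $Kf=Mf-f-K^*f-KK^*f$ and (4) show inductively that it contains every $L^2(\mathcal F^t)$. ∎

Write $v\rightsquigarrow f$ if, for every $\gamma>0$, some program entry $f'$ satisfies $\|f-f'\|\le\gamma$ and, w.h.p., $\|v-f'^{(n)}\|_2\le\gamma\sqrt n$. This relation implies convergence of joint empirical laws. It is preserved by Lipschitz maps, and it gives $A^TAv\rightsquigarrow Mf$.

**Lemma 2.** *There is $c>0$ such that, w.h.p., $\|Az\|_2^2\ge c\|z\|_2^2$ for all $z=\alpha x+z'$ with $\alpha\in\mathbb R$ and $\|z'\|_0\le s$. Moreover, $\langle f,Mf\rangle\ge c\|f\|^2$ for all $f=\alpha X+f'$ with $\mathbb P(f'\ne0)\le\varepsilon$.*

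*Proof.* Given $x$, these vectors $z$ lie in at most $2^n$ subspaces of dimension at most $s+1$. Each unit sphere has a $(t/C)$-net of size at most $(3C/t)^{s+1}$. A fixed unit vector satisfies $\|Az\|_2\le2t$ with probability at most $(4t)^m$. Since $m-s$ is proportional to $n$, a union bound with a small fixed $t$ proves the first claim.

For the second, approximate $f'$ within $\gamma$ by a program entry. By Lemma 1, its vector is within $(\gamma+o(1))\sqrt n$ of an $s$-sparse vector. Apply the first claim, and let $n\to\infty$ and then $\gamma\to0$. ∎

For an event $S$ of probability $\varepsilon$, Lemma 2 gives a unique $\phi_S$ supported on $S$ with $1_SM(X-\phi_S)=0$. This is the limiting least-squares solution. Define

$$\Gamma_S:=\phi_S+\frac{M(X-\phi_S)}{1-\varpi},$$

so that $\phi_S=1_S\Gamma_S$ and $M(X-\phi_S)=(1-\varpi)1_{\bar S}\Gamma_S$. Then

$$\|X-\phi_S\|\le C\|1_{\bar S}X\|,\qquad \|\phi_{S'}-\phi_S\|+\|\Gamma_{S'}-\Gamma_S\|\le C\|1_{S\triangle S'}\Gamma_S\|.\tag{8}$$

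The first bound follows from Lemma 2 by comparing $\phi_S$ with $1_SX$. For the second, apply Lemma 2 to $d=\phi_{S'}-1_{S'}\phi_S$, which satisfies

$$1_{S'}Md=1_{S'}M(X-\phi_S)+1_{S'}M(1_{S\setminus S'}\phi_S).$$

Both arguments also apply at finite $n$, uniformly over supports.

**Lemma 3.** *Let $U$ be adapted, let $P_U$ be the projection onto $U$, and let $S\in\mathcal F_U$ have probability $\varepsilon$. There is a unique pair $a,b\in U$ such that*

$$\Gamma'=a+K(a-b),\qquad b=P_U(1_S\Gamma'),\qquad(1-\varpi)a+\varpi b+K^*(1_S\Gamma')=X.\tag{9}$$

*It satisfies $b=P_U\phi_S$ and*

$$\Gamma_S=\Gamma'-K(\phi_S-b)=\Gamma'+\beta Z,\qquad\beta^2=\frac{\|1_S\Gamma'-b\|^2}{\kappa-\varepsilon},\tag{10}$$

*where $Z$ is standard normal and independent of $\mathcal F_U$.*

*Proof.* Write $\phi=\phi_S$ and define $a$ by

$$(1-\varpi)(a-\phi)=X-\phi-K^*\phi.\tag{11}$$

By (3), $\Gamma_S=a+K(a-\phi)$. Let $\Pi=I-P_U$. Applying $\Pi K^*$ to $\phi=1_S\Gamma_S$ and using (4) and (5), we obtain

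$$\Pi K^*\phi=\Pi K^*(1_S\Pi a)+\varpi\Pi(a-\phi).$$

On the other hand, (11) gives $\Pi K^*\phi=-\Pi\phi-(1-\varpi)\Pi(a-\phi)$. Therefore $\Pi a=-\Pi K^*(1_S\Pi a)$. By (5), the operator $\Pi K^*1_S$ has norm at most $\sqrt\varpi<1$. Hence $a\in U$.

Put $b=P_U\phi$ and $f=\phi-b$. Then $\phi=1_S\Gamma'-1_SKf$. Now (5) and (11) give (9), as well as $\|f\|^2=\|1_S\Gamma'-b\|^2+\varpi\|f\|^2$. This proves (10).

Conversely, let $(a,b)$ solve (9). The contraction $f\mapsto1_S\Gamma'-b-1_SKf$ of $U^\perp$ has a fixed point $f$. By (5), $\phi=b+f$ satisfies (11), and $\phi=1_S(a+K(a-\phi))$. Thus $1_SM(X-\phi)=0$ and $\phi=\phi_S$, which determines $a$ and $b$. ∎

### 3.2. State Evolution and Finite Termination

For a given schedule, let $X^j=F_j(\Xi)$, $j\le0$, correspond to the initial points. Define recursively

$$v^p=u+\mu_pM(X-u)\ \text{ with }\ u=\sum_j\lambda_{pj}X^j,\qquad S=\{|v^p|>\theta_p\},\qquad X^{p+1}=\phi_S,\tag{12}$$

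where $\theta_p\ge0$ is chosen so that $\mathbb P(S)=\varepsilon$. Each step is computed from Lemma 3 with the finite-dimensional space $U_p=\operatorname{span}\{X,X^{-d},\ldots,X^p\}$. It requires one finite linear system and adds at most one Gaussian variable.

**Theorem 1.** *Under Assumption 1, recursion (12) is well defined for every schedule, and $x^p\rightsquigarrow X^p$ for all $p\le P$. In particular, in probability,*

$$\frac1n\|x-x^p\|_2^2\longrightarrow\mathcal E_p:=\|X-X^p\|^2.$$

*For fixed length and initial points, this convergence is uniform over compact sets of coefficients and positive step sizes.*

*Proof.* We show by induction that $U_p$ is adapted and that

$$u+\mu M(X-u)\ \text{ has no atoms for all }u\in U_p\setminus\{X\}\text{ and }\mu>0.\tag{13}$$

On $U_0$ we have $K^*=0$. The variable in (13) is then a function of $(X,\Xi)$ plus the independent nondegenerate Gaussian variable $\mu K(X-u)$.

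Assume the claim for $p$. Then $\theta_p$ exists, with $\theta_p=0$ if $u=X$, and $S\in\mathcal F_{U_p}$. By (10), $U_{p+1}$ is adapted. An element of $U_{p+1}\setminus U_p$ has the form $u'+t\phi_S$ with $u'\in U_p$ and $t\beta\ne0$. Its score is an $\mathcal F_{U_p}$-measurable variable plus

$$t\beta Z\big(1_S+\mu(1-\varpi)1_{\bar S}\big),$$

so it has no atoms. This proves (13).

Suppose the earlier iterates converge. The finite score $v$ then satisfies $v\rightsquigarrow v^p$. For $\theta>\theta_p$ that is not an atom of $|v^p|$, Lipschitz approximation gives $1_{\{|v|>\theta\}}\rightsquigarrow1_{\{|v^p|>\theta\}}$. The sets $\{i:|v_i|>\theta\}$ and $\mathcal L_s(v)$ are nested, so they differ in $(\varepsilon-\mathbb P(|v^p|>\theta)+o(1))n$ indices. Letting $\theta\downarrow\theta_p$ gives $1_{S^{p+1}}\rightsquigarrow1_S$. By truncation, multiplication by these indicators preserves $\rightsquigarrow$.

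By Lemma 2, for a small $\eta>0$ the iteration

$$z\leftarrow z+\eta1_SM(X-z),\qquad\text{started at }0,\tag{14}$$

converges geometrically to $\phi_S$. Its finite counterpart converges to $x^{p+1}$ at a rate independent of $n$. Hence $x^{p+1}\rightsquigarrow X^{p+1}$.

The nesting argument also shows that, for each $\gamma>0$, there is $r>0$ such that w.h.p. every vector within $r\sqrt n$ of $v$ selects a set within $\gamma n$ indices of $S^{p+1}$. By the finite version of (8) and uniform integrability, the least-squares solutions are then close. By induction, each parameter value has a neighborhood on which, w.h.p., all runs stay within any prescribed multiple of $\sqrt n$ of one another. Compactness gives the last claim. ∎

**Lemma 4.** *Fix $\mu>0$ and $\lambda\in(0,1]$. There is $\gamma>0$ such that the following holds w.h.p. If $x^{p-1}$ and $x^p$ are least-squares solutions on sets of size $s$ and lie within $\gamma\sqrt n$ of $x$, then Algorithm 1 started from them reaches $x$ in $O(\log n)$ iterations.*

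*Proof.* Let $S^*=\operatorname{supp}x$. For an index set $J$, let $\Pi_J$ project onto the orthogonal complement of the columns indexed by $S^*\setminus J$, and put $G_J=A_J^T\Pi_JA_J$. By (6) and a union bound, for each $\eta>0$ there is $\delta>0$ such that, w.h.p.,

$$\|G_J-(1-\varpi)I\|\le\eta\quad\text{for all }|J|\le\delta n.$$

Let $j$ range over $\{p-1,p\}$, with weights $\lambda_j$. Put $h^j=x-x^j$ and $a_p=\max_j\|x_{\bar S^j}\|_2$, so that $a_p\le\gamma\sqrt n$. By (8), the score satisfies $\|v-x\|_2\le Ca_p$. Since $|S^{p+1}|=|S^*|$,

$$\|v_{S^*\setminus S^{p+1}}\|_2\le\|v_{S^{p+1}\setminus S^*}\|_2.\tag{15}$$

Hence $\|x_{\bar S^{p+1}}\|_2\le Ca_p$. Let $J$ be the union of the sets $S^i\triangle S^*$ for $i=p-1,p,p+1$. Since $\nu(\{0\})=0$, a small enough $\gamma$ forces $|J|\le\delta n$.

The residual $Ah^j$ is orthogonal to the columns in $S^*\setminus J$, so $(A^TAh^j)_J=G_Jh^j_J$. This vector vanishes on $S^j\cap J$. It follows that $\|h_J^j-x_{\bar S^j}\|_2\le C\eta a_p$. With $\tilde\mu=\mu(1-\varpi)$, we get

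$$\Big\|v_J-x_J-(\tilde\mu-1)\sum_j\lambda_jx_{\bar S^j}\Big\|_2\le C\eta a_p .$$

The vector subtracted from $v_J$ vanishes outside $S^*$. At each $i\in S^*\cap J$, its magnitude is at least $\min(1,\tilde\mu)|x_i|$. Thus (15) gives $\|x_{\bar S^{p+1}}\|_2\le C\eta a_p\le a_p/2$ for small $\eta$.

Therefore $a_p$ is nonincreasing and halves every two iterations. W.h.p. every nonzero entry of $x$ has magnitude at least $n^{-2/b}$, so the support equals $S^*$ after $O(\log n)$ iterations. ∎

**Corollary 1.** *Under Assumption 1, let $\mathcal E_p$ be the errors given by (12) for Algorithm 1 started at zero. If $\inf_p\max(\mathcal E_p,\mathcal E_{p+1})=0$, the algorithm recovers $x$ exactly in $O(\log n)$ iterations w.h.p. Otherwise there is $c>0$ such that, for every fixed $p$, w.h.p. one of $x^p,x^{p+1}$ has squared error at least $cn$.*

### 3.3. A Barrier for All Schedules

Let $\mathcal O$ be the smallest $L^2$ space of a $\sigma$-algebra that contains $MX$ and all $\Xi_j$ and is invariant under $M$.

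**Lemma 5.** *If $\kappa>\kappa^*$, then $X\in\mathcal O$. If $\kappa<\kappa^*$, then $\operatorname{dist}(X,\mathcal O)>0$.*

*Proof.* Put $O_{-1}=\{0\}$, $O_0=L^2(\sigma(\Xi))$ and $O_{t+1}=L^2(\sigma(\Xi,MX,KO_t))$. For $f\in O_t$, (4) gives $K^*f=\alpha X+f'$ with $f'\in O_{t-1}$. Hence

$$Mf-Kf=f+\alpha MX+f'+Kf'\in O_t+\mathbb R\,MX .$$

By induction $O_t\subseteq\mathcal O$, and also $MO_t\subseteq O_{t+1}$. So $\mathcal O$ is the closure of $\bigcup_tO_t$.

Let $u$ be the projection of $X$ onto $O_t$, and let $D_t=\|X-u\|^2$. The space $O_{t+1}$ is generated by $X+K(X-u)$ and $(\Xi,KO_t)$. The latter is independent of $(X,K(X-u))$. Therefore

$$D_0=\operatorname{Var}X,\qquad D_{t+1}=\operatorname{mmse}(D_t/\kappa).$$

If $\kappa>\kappa^*$, then $D_{t+1}\le(\kappa^*/\kappa)D_t$, so $D_t\to0$. If $\kappa<\kappa^*$, some $D>0$ satisfies $\operatorname{mmse}(D/\kappa)>D$. Since $\operatorname{mmse}$ is nondecreasing and at most $D_0$, we get $D_t>D$ for all $t$. ∎

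**Theorem 2.** *Suppose that Assumption 1 holds and $\kappa<\kappa^*$. There is $D>0$, depending only on $\kappa,\varpi,\nu$, such that every schedule satisfies $\|x-x^P\|_2^2\ge Dn$ w.h.p. For fixed length and initial points, this remains true when the coefficients and positive step sizes are chosen from a fixed compact set with full knowledge of $A$ and $x$.*

*Proof.* By (12) and (14), every $X^p$ belongs to $\mathcal O$. Apply Lemma 5 and Theorem 1. ∎

### 3.4. Convex Schedules Reach the Barrier

We first compute the average of least-squares solutions over random supports. Let $w\ge0$ satisfy $\sup w<1$ and $\mathbb Ew=\varepsilon$. Put $\hat w=w/((1-\varpi)(1-w))$, and define

$$\Phi(w):=(I+\hat wM)^{-1}\hat wMX,\qquad\Gamma(w):=\Phi(w)+\frac{M(X-\Phi(w))}{1-\varpi}.$$

The inverse exists and has norm at most $1+\|M\|\sup\hat w$, because $M$ is positive semidefinite. The equation $\Phi=w\Gamma$ characterizes $\Phi(w)$. Subtracting two such equations gives

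$$\Phi(w')-\Phi(w)=(I+\hat w'M)^{-1}\big[(\hat w'-\hat w)M(X-\Phi(w))\big].\tag{16}$$

Thus $\Phi$ and $\Gamma$ are continuous under convergence of $w$ in probability, provided $w$ stays uniformly below $1$.

**Lemma 6.** *Let $w\in\mathcal H_k$ be as above, and let $S_j=\{\Xi_{k+j}<w\}$. Then $N^{-1}\sum_{j\le N}\phi_{S_j}\to\Phi(w)$. If $w$ is auxiliary, $\Gamma(w)$ has a continuous positive density.*

*Proof.* Apply Lemma 3 to $S_j$ with $U=\mathcal H_k$. The projection $P_U$ is a conditional expectation, so $b=w\Gamma'$ and $K^*(1_{S_j}\Gamma')=K^*b$. Then (9) gives $\Gamma'=b+M(X-b)/(1-\varpi)$. Hence $b=\Phi(w)$ and $\Gamma'=\Gamma(w)$ for every $j$.

The differences $f_j=\phi_{S_j}-b$ satisfy $f_j=(1_{S_j}-w)\Gamma'-1_{S_j}Kf_j$. For $i\ne j$, independence gives

$$\langle f_i,f_j\rangle=\frac{\mathbb Ew^2}{\kappa}\langle f_i,f_j\rangle .$$

Since $\mathbb Ew^2\le\varepsilon<\kappa$, the $f_j$ are orthogonal. They are bounded in norm, so their averages tend to zero.

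If $w$ is auxiliary, Lemma 3 also applies with $U=\mathbb RX$. There $K^*(1_{S_j}\Gamma')=\varpi(a-b)$, so (9) gives $a=X$. Thus $\Gamma_{S_j}=X+K(X-\phi_{S_j})$. Averaging yields

$$\Gamma(w)=X+K(X-\Phi(w)).$$

The Gaussian term is nondegenerate, since $\Phi(w)=X$ would imply $X=wX$. ∎

We now describe what convex schedules can reach in the limit model.

- $\mathcal K$ is the closed convex cone generated by all initial points and all iterates of convex schedules.
- $\mathcal S$ is the closure, in the metric $\mathbb P(S\triangle S')$, of the sets selected by convex schedules.
- $\mathcal G$ is the $\sigma$-algebra generated by $\mathcal K$.
- For an auxiliary set $B$, $\mathcal K_B$ is the closure of $\{1_B\psi:\psi\in\mathcal K\}$.

Every bounded auxiliary function is a finite sum of initial points, so it belongs to $\mathcal K$ with both signs. By (8), $S\in\mathcal S$ implies $\phi_S\in\mathcal K$.

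**Lemma 7.** *(i) If $\mathbb P(S)=\varepsilon$ and $S$ is a limit of sets $\{|\psi|>\theta\}$ with $\psi\in\mathcal K$ and $\theta\ge0$, then $S\in\mathcal S$.*

*(ii) Let $\psi\in\mathcal K_B$, and let $Q$ be $\{\psi>0\}$ or $\{\psi<0\}$. Let $w=q+\delta1_Q$, where $\delta\ge0$ and $q\ge0$ is auxiliary with $\mathbb Eq>0$. If $\sup q+\delta<1$ and $\mathbb Ew=\varepsilon$, then $\Phi(w)\in\mathcal K$.*

*Proof.* (i) Finitely many convex schedules can be merged by running them in turn and giving zero weight to unused points. Hence every $\psi\in\mathcal K$ is a limit of nonnegative combinations $\psi'$ of the points of a single schedule. After adding a zero initial point, $u=t\psi'$ is a convex combination for small $t>0$. Its score, divided by $t$, tends to $\psi'$ as $\mu\to0$.

Thus $\psi$ is a limit of rescaled scores. By the nesting argument in Theorem 1, the sets they select are asymptotically within $|\varepsilon-\mathbb P(|\psi|>\theta)|$ of $\{|\psi|>\theta\}$. This proves (i).

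(ii) Choose finite nonnegative combinations $\psi_i$ and numbers $t_i>0$ such that $Q_i=B\cap\{\pm\psi_i>t_i\}\to Q$. Choose $r_i\to1$ such that $w_i=r_iq+\delta1_{Q_i}$ has mean $\varepsilon$. Then $w_i\in\mathcal H_k$ for some $k$. Define the disjoint auxiliary sets

$$D=\{\Xi_{k+j}<r_iq\},\qquad B'=B\cap\{r_iq\le\Xi_{k+j}<r_iq+\delta\}.$$

As $L\to\infty$,

$$\big\{|\psi_i\pm L(1_{B'}+2\cdot1_D)|>L+t_i\big\}\ \longrightarrow\ D\cup(B'\cap Q_i)=\{\Xi_{k+j}<w_i\}.$$

By (i), this set belongs to $\mathcal S$ for every $j$. Lemma 6 gives $\Phi(w_i)\in\mathcal K$, and (16) completes the proof. ∎

Use $\Xi_1$ to partition the probability space into $r$ sets $B$ of probability $1/r<\min(\varepsilon/2,1-\varepsilon)$. For each of them, put

$$w_B=\frac{\varepsilon1_{\bar B}}{\mathbb P(\bar B)},\qquad B^\sigma=B\cap\{\sigma\Gamma(w_B)>0\},\quad\sigma=\pm1 .$$

By Lemma 6, the $2r$ *cells* $B^\sigma$ partition the space up to a null set. Their indicators belong to $\mathcal H_1$. The next lemma provides Boolean operations inside each cell.

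**Lemma 8.** *Each cell belongs to $\mathcal G$. If $Q\in\mathcal G$ and $Q\subseteq B^\sigma$, then $\sigma1_Q\in\mathcal K_B$.*

*Proof.* Write $\Gamma=\Gamma(w_B)$. Let $\psi\in\mathcal K_B$ and $Q=\{\pm\psi>0\}$. Apply Lemma 7(ii) with $q$ a multiple of $1_{\bar B}$. We have $1_B\Phi(w)=\delta1_Q\Gamma(w)$, and $w\to w_B$ as $\delta\to0$. Dividing by $\delta$, we obtain

$$\psi\in\mathcal K_B\ \Longrightarrow\ 1_{\{\psi>0\}}\Gamma\in\mathcal K_B\ \text{ and }\ 1_{\{\psi<0\}}\Gamma\in\mathcal K_B.\tag{17}$$

Taking $\psi=1_B$ gives $1_B\Gamma\in\mathcal K_B$, so the cells belong to $\mathcal G$.

Let $0<a<a'$ and $I=B\cap\{a<\Gamma<a'\}$. Apply (17) to $1_B(\Gamma-a')$, and then to $1_{B\cap\{\Gamma<a'\}}\Gamma-a1_B$. This gives $1_I\Gamma\in\mathcal K_B$. Split $(a,a')$ into short intervals, divide the corresponding variables by the left endpoints, and sum. Since $\Gamma$ has no atoms, the limit gives $1_I\in\mathcal K_B$.

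For $Q=\{\pm\psi>0\}$, the variable $1_Q\Gamma+L(1_I-1_B)$ belongs to $\mathcal K_B$. Its positivity set tends to $Q\cap I$ as $L\to\infty$. By (17), $1_{Q\cap I}\Gamma\in\mathcal K_B$. Summing over short intervals again, we find

$$\psi\in\mathcal K_B\ \Longrightarrow\ 1_{B^+\cap\{\psi>0\}}\in\mathcal K_B\ \text{ and }\ 1_{B^+\cap\{\psi<0\}}\in\mathcal K_B.\tag{18}$$

Consider the family of sets $Q\subseteq B^+$ with $1_Q\in\mathcal K_B$. By (18) with $\psi=1_Q-\tfrac121_B$, it is closed under complements in $B^+$. By (18) with $\psi=1_Q+1_{Q'}$, it is closed under unions. It is also closed under monotone limits, so it is a $\sigma$-algebra on $B^+$. It contains $B^+\cap\{\psi>t\}$ for all $\psi\in\mathcal K$ and $t\in\mathbb R$. This proves the claim for $\sigma=1$.

For $\sigma=-1$, replace $(\mathcal K_B,\Gamma)$ by $(-\mathcal K_B,-\Gamma)$, which preserves (17). ∎

**Lemma 9.** *We have $\mathcal O\subseteq L^2(\mathcal G)$.*

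*Proof.* Take the constant weight $w=\varepsilon$. Put $R=(I+\hat\varepsilon M)^{-1}$ and $\Gamma_0=\Gamma(\varepsilon)$. By Lemma 7(ii), $\Gamma_0=\Phi(\varepsilon)/\varepsilon\in\mathcal K$.

Let $Q\in\mathcal G$ lie in one cell, and put $h=1_Q-\mathbb P(Q)$. By Lemmas 7 and 8, $\Phi(\varepsilon+\delta h)\in\mathcal K$ for small $\delta>0$. By (16),

$$\frac{\Phi(\varepsilon+\delta h)-\Phi(\varepsilon)}\delta\longrightarrow\frac{R(h\Gamma_0)}{1-\varepsilon}.$$

Hence $R(h\Gamma_0)\in L^2(\mathcal G)$. By linearity, this holds for every $\mathcal G$-simple function $h$ of mean zero.

The variables $h\Gamma_0$ are dense in $L^2(\mathcal G)$. Indeed, if $F\in L^2(\mathcal G)$ is orthogonal to all of them, then $F\Gamma_0$ is constant. Lemma 6 shows that $1/\Gamma_0\notin L^2$, so $F=0$.

Thus the self-adjoint operator $R$ leaves $L^2(\mathcal G)$ invariant. The projection onto $L^2(\mathcal G)$ then commutes with $R$, and so with $M$. Finally, $MX=R^{-1}\Phi(\varepsilon)/\hat\varepsilon\in L^2(\mathcal G)$. The minimality of $\mathcal O$ gives the claim. ∎

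For $\kappa>\kappa^*$, Lemmas 5 and 9 show that the iterates determine the true support. It remains to make the algorithm select it. We do this by exchanging small entries of an iterate for prescribed new ones.

**Lemma 10.** *Let $S\in\mathcal S$, and suppose that $\Gamma_S$ has no atoms. For a cell $B^\sigma$ and $L>0$, put*

$$W=S\cap\{|\phi_S+\sigma L1_B|\le L\}.$$

*If $Q\in\mathcal G$, $Q\subseteq B^\sigma\setminus S$ and $\mathbb P(Q)=\mathbb P(W)$, then $(S\setminus W)\cup Q\in\mathcal S$.*

*Proof.* By Lemma 8, there are $\psi_i\in\mathcal K$ with $1_B\psi_i\to\sigma1_Q$. As $t\downarrow0$,

$$\big\{|\phi_S+\sigma L1_B+t\psi_i|>L+t/2\big\}\ \longrightarrow\ (S\setminus W)\cup\big((B\setminus S)\cap\{\sigma\psi_i>1/2\}\big).$$

Let $i\to\infty$ and apply Lemma 7(i). ∎

**Theorem 3.** *Suppose that Assumption 1 holds and $\kappa>\kappa^*$. For every $\gamma>0$ there is a convex schedule, depending only on $\kappa,\varpi,\nu,\gamma$, such that $\|x-x^P\|_2\le\gamma\sqrt n$ w.h.p.*

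*Consequently, for every $\mu>0$ there is a convex schedule after which $O(\log n)$ iterations of HTP with step size $\mu$ recover $x$ exactly w.h.p.*

*Proof.* Let $T=\{X\ne0\}$. By Lemmas 5 and 9, $T\in\mathcal G$. Define

$$\Delta(S)=\mathbb P(S\setminus T)=\mathbb P(T\setminus S),\qquad\Delta_*=\inf_{S\in\mathcal S}\Delta(S).$$

By (8), Theorem 1 and Lemma 4, it suffices to prove that $\Delta_*=0$.

Suppose that $\Delta_*>0$. Let $S$ be any set selected by a convex schedule, with $1_S,\phi_S\in\mathcal H_k$ for some $k\ge1$. By (13), $\Gamma_S$ has no atoms. We make two exchanges that together reduce $\Delta$ by a fixed amount. All constants below may depend on $\Delta_*$, but not on $S$.

*First exchange: creating fresh Gaussian noise.* Lemma 2 and the normal equations give

$$c\|1_{\bar S}X\|^2\le\langle X-\phi_S,M(X-\phi_S)\rangle=(1-\varpi)\langle X,1_{T\setminus S}\Gamma_S\rangle .$$

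Since $\mathbb P(T\setminus S)\ge\Delta_*$, the norm $\|1_{\bar S}X\|$ is bounded below. Hence there is a cell $B^\sigma$ such that $H=B^\sigma\cap(T\setminus S)$ satisfies $\|1_H\Gamma_S\|\ge c_1>0$.

For $0<t\le1/4$, let $Q=H\cap\{\Xi_{k+1}<t\}$. Then $\mathbb P(Q)\le t\varepsilon\le\varepsilon/4$. The probability of the set $W$ in Lemma 10 is continuous in $L$, tends to zero with $L$, and is at least $\varepsilon/2-\|\phi_S\|^2/L^2$. We may therefore choose $L\le C$ with $\mathbb P(W)=\mathbb P(Q)$.

The set $S'=(S\setminus W)\cup Q$ belongs to $\mathcal S$, and $\Delta(S')\le\Delta(S)$. Since $|\Gamma_S|\le2L$ on $W$, (8) gives $\|\Gamma_{S'}-\Gamma_S\|\le C\sqrt t$. Fix $t$ so small that $\|1_H\Gamma_{S'}\|\ge c_1/2$.

Apply Lemma 3 to $S'$ with $U=\mathcal H_k$. It gives $\Gamma_{S'}=\Gamma'+\beta Z$, with $\|\Gamma'\|\le C$ and $\beta\le C$. On $H$, the conditional probability of $S'$ given $\mathcal H_k$ is $t$. Therefore

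$$(\kappa-\varepsilon)\beta^2\ge t(1-t)\|1_H\Gamma'\|^2\ge t(1-t)(c_1/2-\beta)_+^2 .$$

Thus $\beta\ge\beta_0>0$.

*Second exchange: removing false indices.* Choose a cell $B^\sigma$ with

$$\mathbb P\big(B^\sigma\cap(T\setminus S')\big)\ge\frac{\Delta_*}{2r}.$$

Form the set $W'$ of Lemma 10 for $S'$, with $L=\beta_0\Delta_*/(2r)$. Given $\mathcal F_{\mathcal H_k}$, a point of $S'$ belongs to $W'$ exactly when $\Gamma'+\beta Z$ lies in a prescribed interval of length $2L$ inside $[-2L,2L]$. Hence

$$\mathbb P(W')\le\frac{2L}{\beta_0\sqrt{2\pi}}\le\frac{\Delta_*}{2r}.$$

On the other hand, $\mathbb P(S'\setminus T)\ge\Delta_*$. By Chebyshev's inequality, $|\Gamma'|\le C$ on a part of $S'\setminus T$ of probability at least $\Delta_*/2$. On that part the conditional probability of $W'$ is bounded below, because $\beta_0\le\beta\le C$. Thus $\mathbb P(W'\setminus T)\ge c_2>0$.

Using an auxiliary variable, choose $Q'\in\mathcal G$ inside $B^\sigma\cap(T\setminus S')$ with $\mathbb P(Q')=\mathbb P(W')$. By Lemma 10, $S''=(S'\setminus W')\cup Q'$ belongs to $\mathcal S$, and

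$$\Delta(S'')\le\Delta(S)-c_2 .$$

Taking $S$ with $\Delta(S)<\Delta_*+c_2$ gives a contradiction. ∎

**Remark 1.** Theorem 3 is an existence result. Its schedule uses long memory, random initial points and small step sizes, and the proof gives no useful bound on its length. We do not claim that the two-point MHTP reaches $\kappa^*$. Its behavior is described by Corollary 1.

## 4. Phase Transition Curves

By Theorems 2 and 3, schedules of fixed length can reach arbitrarily small normalized error when $\kappa>\kappa^*(\kappa\varpi,\nu)$, and cannot when $\kappa<\kappa^*(\kappa\varpi,\nu)$. The optimal PTC in the square $0<\kappa,\varpi<1$ is therefore given by

$$\kappa=\kappa^*(\kappa\varpi,\nu),$$

both for convex and for arbitrary real coefficients.

For comparison, the Donoho–Tanner threshold of $\ell_1$ minimization is [5, 6, 8]

$$\kappa_{\ell_1}(\varepsilon)=\min_{a\ge0}\big\{\varepsilon(1+a^2)+(1-\varepsilon)\,\mathbb E(|Z|-a)_+^2\big\}.$$

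**Corollary 2.** *For every $\varepsilon\in(0,1)$ and every $\nu$ in Assumption 1,*

$$\max\{\varepsilon,\kappa^*(\varepsilon,\nu)\}<\kappa_{\ell_1}(\varepsilon).$$

*Hence there is an interval of sampling rates on which a convex schedule followed by HTP recovers $x$ w.h.p., while $\ell_1$ minimization fails.*

*Proof.* The minimizing $a$ is positive, and $\kappa_{\ell_1}>\varepsilon$. Under unit noise, soft thresholding at $a$ has risk $\mathbb E(|Z|-a)_+^2$ at zero and risk strictly below $1+a^2$ at every finite mean. Thus $\operatorname{mmse}(t)/t<\kappa_{\ell_1}$ for every $t>0$.

This ratio is continuous and tends to zero as $t\to\infty$. Hard thresholding at $a'\sqrt t$ and dominated convergence give

$$\limsup_{t\to0}\frac{\operatorname{mmse}(t)}t\le\varepsilon+(1-\varepsilon)\,\mathbb E\big[Z^21_{\{|Z|>a'\}}\big]$$

for every $a'>0$. The upper limit is therefore at most $\varepsilon$, and the supremum in (2) is strictly below $\kappa_{\ell_1}$. ∎

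The gap is large for the Gaussian amplitudes used in [1]. At $\varepsilon=0.4$, the formula above gives $\kappa_{\ell_1}\approx0.75$, while the value of $\kappa^*$ computed numerically in [9] is about $0.59$. The corresponding ratios $\varpi$ are about $0.53$ and $0.68$.

## 5. Conclusion

For noiseless Gaussian measurements in the proportional regime, HTP with scheduled convex combinations of past points and random initial points attains the phase transition of Bayes-optimal AMP. No schedule of fixed length improves on it, with or without extrapolation. The same analysis gives exact limiting errors and a recovery criterion for HTP and the two-point MHTP.

Two questions remain. The first is how much memory is needed to come within a given distance of the optimal curve. The second is whether the curve can be attained from zero initial points with step sizes bounded below.
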